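# Optimal Conformal Prediction Under Nonignorable Missingness Without an Identified Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract:** When responses are missing not at random, the conformal sets of Yi, Zhang, Tang and Wang (2026) approach the highest prediction density set, provided that the propensity score is estimated consistently. We remove this requirement. The inverse propensity need only lie in a compact class, which may be nonparametric and need not identify it. The proposed sets have finite-sample marginal and local coverage with no error term, and they have asymptotic conditional coverage. For a bounded response, their length converges to a limit that no conditionally valid method can improve. We give a necessary and sufficient condition for the highest density set to be attainable. We also find the exact order of the excess length in two regression families. In an exponential family with an $m$-level instrument it is $\min(m,\log n/\log\log n)^{-2}$, and with a noisy copy of the response as the instrument it is a power of $\log n/n$. One procedure attains both rates, without knowing the regression family.

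*Key words and phrases:* Conditional coverage; Excess length; Nonignorable missingness; Nonresponse instrument; Partial identification.

## 1. Introduction

Under nonignorable missingness, the chance of observing a response depends on the response itself. Respondents then differ from the population even after adjustment for covariates, and a prediction set calibrated on them can undercover. Inverse propensity weighting corrects the bias, but the observed data generally do not determine the propensity score. Identification usually rests on a nonresponse instrument together with a parametric form for the effect of the response (Shao and Wang, 2016).

Yi et al. (2026) extended weighted conformal prediction (Tibshirani et al., 2019; Lei and Candès, 2021) to this setting. Their Theorems 1 and 2 bound marginal and local coverage below by $1-\alpha$ minus a multiple of the $L_1$ error of the estimated weight. Their Theorem 3 gives asymptotic conditional coverage and convergence to the highest prediction density (HPD) set of Izbicki et al. (2022). It assumes a consistent weight estimator, a uniformly consistent density estimator, a Lipschitz condition and a shrinking partition. They leave open how to relax the reliance on the missingness model.

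Other work treats parts of this problem. Choi (2026) obtains a coverage bound of the same type under exponential tilting. Jin et al. (2023) protect against all weights in a given sensitivity range. For label shift with finitely many labels, Si et al. (2024) and Li et al. (2026) obtain finite-sample coverage by taking the worst case over a confidence region for the weights. Lee et al. (2026) characterize when sets of finite length exist, using a different kind of instrument, one that is conditionally independent of the response. Liu et al. (2025) study shortest sets under the partial identification caused by interval censoring. To our knowledge, the shortest conditionally valid length under an unidentified nonignorable propensity score has not been determined.

Our procedure combines known devices. The worst case over a confidence set for a nuisance parameter goes back to Berger and Boos (1994), and Ignatiadis and Wager (2022) use it in deconvolution. Our confidence set is multiscale in the manner of Dümbgen and Spokoiny (2001). Smallest randomized sets that cover under a family of distributions were proposed for classification by Javanmardi et al. (2025). The calibration step is a weighted form of conformal risk control (Angelopoulos et al., 2024). We obtain three results, of which the second and third are the main contributions.

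First, the error terms in the marginal and local coverage bounds disappear. The conditional coverage error depends only on how well the density among respondents is estimated, however weak the instrument.

Second, we find the optimal limiting length and show that the procedure attains it. The procedure converges to the HPD set whenever any conditionally valid method does. For identified models, this gives the conclusion of Theorem 3 of Yi et al. (2026) with no smoothness of the outcome distribution and no shrinking partition.

Third, we prove matching upper and lower bounds on the length added by dropping the parametric form of the propensity score. The rates do not deteriorate when rough propensity scores are allowed, because the sets have randomized endpoints. For a discrete instrument and a rough class, we show that ordinary intervals are longer by an order of magnitude in excess length.

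Section 2 describes the method, Section 3 states the results and Section 4 discusses their scope. All proofs follow in the Supplementary Materials.

## 2. Proposed Method

### 2.1 Setup and Motivation

Let $(X_i,Y_i,\delta_i)$, $i\le n+1$, be independent draws from a law $F$. The covariate lies in a Borel set $\mathcal X\subset\mathbb R^p$ and the response in an interval $\mathcal Y\subset\mathbb R$. We observe $(X_i,\delta_iY_i,\delta_i)$ for $i\le n$, and predict $Y_{n+1}$ from $X_{n+1}$ at level $1-\alpha\in(0,1)$. The data are split into a training set $\mathcal D_t$ and a calibration set $\mathcal D_c$, each of size $N=n/2>1/\alpha$.

Write $w_0(x,y)=1/\mathbb P(\delta=1\mid x,y)$, and let $f_1(y\mid x)$ be the conditional density of $Y$ among respondents. The analyst specifies a class $\mathcal W$ of candidate weights with values in $[1,B]$. For $w\in\mathcal W$, put
$$
f_w(y\mid x)=\frac{w(x,y)f_1(y\mid x)}{\int w(x,y')f_1(y'\mid x)\,dy'},\qquad
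\rho_w(x)=\mathbb E\{\delta w(X,Y)\mid X=x\}-1. \tag{2.1}
$$
The true conditional density is $f=f_{w_0}$, and $1+\rho_w(x)=\int (w/w_0)f\,dy\in[1/B,B]$.

Let $F_w$ be the law with propensity score $1/w$ under which $(X,Y)$ has density proportional to $w/w_0$ relative to $F$. It has conditional density $f_w$, and it gives respondents the same distribution as $F$ does. It gives all the observed data the same distribution exactly when $w$ lies in the identified set
$$
\Theta=\{w\in\mathcal W:\rho_w(X)=0\text{ almost surely}\}. \tag{2.2}
$$

A *method* produces a set $C_n(x)$ from the data and, possibly, from auxiliary randomness. Its inclusion function is $\psi_n(x,y)=\mathbb P\{y\in C_n(x)\mid\text{data}\}$, assumed jointly measurable. Its conditional coverage *shortfall* under $F_w$ is
$$
\mathrm{sh}_w(x)=\Big\{1-\alpha-\int\psi_n(x,y)f_w(y\mid x)\,dy\Big\}_+ .
$$
We call a method *conditionally valid* if $\mathbb E\,\mathrm{sh}_w(X_{n+1})\to0$ for every $w\in\Theta$. Any method with asymptotic conditional coverage throughout the model must have this property, since each such $F_w$ could be the truth.

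### 2.2 Screening the Weights

For a box $R\subset\mathbb R^p$, let $N_R$ be the number of training covariates in $R$. Let $\widehat\Theta$ consist of all $w\in\mathcal W$ such that
$$
\Big|\sum_{i\in\mathcal D_t:\,X_i\in R}\{\delta_iw(X_i,Y_i)-1\}\Big|<B\sqrt{(p+1)N_R\log N}
\quad\text{whenever }N_R\ge1. \tag{2.3}
$$
If no candidate passes, set $\widehat\Theta=\mathcal W$.

### 2.3 Robust Highest Density Sets

Fit any conditional density $\widehat f_1$ to the training respondents, and define $\widehat f_w$ by substituting it in (2.1). At each $x$, consider the program
$$
\min_{\psi:\mathcal Y\to[0,1]}\int\psi(y)\,dy
\quad\text{subject to}\quad
\int\psi(y)\widehat f_w(y\mid x)\,dy\ge1-\alpha\ \text{ for all }w\in\widehat\Theta. \tag{2.4}
$$
Let $\widehat\psi(x,\cdot)$ be a feasible point whose value is within $1/N$ of the infimum. With a single candidate weight, (2.4) is solved by the plug-in HPD set.

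### 2.4 Localized Calibration

Fix a partition $A_1,\dots,A_J$ of $\mathcal X$; the choice $J=1$ is allowed. For a region $A$, let $\widehat\lambda_A$ be the largest $\lambda\in[0,1]$ such that
$$
B+\sum_{i\in\mathcal D_c:\,X_i\in A}\delta_iw(X_i,Y_i)\big[\lambda\{1-\widehat\psi(X_i,Y_i)\}-\alpha+1/N\big]\le0
\quad\text{for all }w\in\widehat\Theta. \tag{2.5}
$$
If there is no such $\lambda$, set $\widehat\lambda_A=0$.

**Algorithm 1: Screened Conformal Prediction**

*Input:* the data, a test point $x$, the level $\alpha$, the class $\mathcal W$ and the partition.

1. From $\mathcal D_t$, compute $\widehat\Theta$, $\widehat f_1$ and $\widehat\psi$.
2. From $\mathcal D_c$, compute $\widehat\lambda_A$ for the region $A$ containing $x$.
3. Draw independent uniform variables $\xi_1,\xi_2$ on $(0,1)$.

*Output:* $\widehat C(x)=\{y:\widehat\psi(x,y)\ge\xi_2\}$ if $\xi_1\le\widehat\lambda_A$, and $\widehat C(x)=\mathcal Y$ otherwise.

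The inclusion function of $\widehat C$ is $1-\widehat\lambda_A(1-\widehat\psi)$.

**Remark 1** (Choice of $\widehat\psi$). A feasible $\psi$ can be made strictly feasible at arbitrarily small cost. Since $\widehat f_w\le B\widehat f_1$, some bounded interval $I$ has mass at least $1-\alpha/2$ under every $\widehat f_w(\cdot\mid x)$. For $\zeta\in(0,1)$, the function $\psi+\zeta(1-\psi)1_I$ then has coverage at least $1-\alpha+\zeta\alpha/2$. Hence rational step functions achieve the infimum in (2.4), and we may take the first admissible one in a fixed enumeration. Under Assumption 1 below this choice is measurable: (2.3) consists of finitely many strict inequalities, so the constraints need only be checked on a countable subclass.

## 3. Theoretical Results

We begin with the condition on the missingness mechanism.

**Assumption 1.** The true weight $w_0$ belongs to $\mathcal W$, and $\mathcal W$ is a *compact class* in the following sense. Its members are Borel functions from $\mathcal X\times\mathcal Y$ to $[1,B]$ that are continuous in $x$. Every sequence in $\mathcal W$ has a subsequence converging pointwise to a member. Every member is the pointwise limit of a sequence from one countable subclass.

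By the Arzelà–Ascoli theorem, closed equicontinuous classes with values in $[1,B]$ qualify. Write $X=(U,Z)$, where $Z$ is an instrument excluded from the propensity score. One example is the model $w=1+g(u)q(y,\gamma)$ used by Yi et al. (2026), on a compact domain, with $q$ continuous, $g$ in a Hölder ball and $\gamma$ in a compact set. Another is an entire Hölder ball of functions of $(u,y)$. By Helly's theorem, the functions of $y$ with total variation at most $V$ also qualify, and for $V\ge B-1$ they include all monotone weights. No instrument or identification condition is imposed.

Let $e(x)=\int|\widehat f_1(y\mid x)-f_1(y\mid x)|\,dy$.

**Theorem 1.** *Under Assumption 1, for any estimator $\widehat f_1$ and every region $A_j$ of positive probability,*
$$
\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\mid X_{n+1}\in A_j\}\ge1-\alpha .
$$
*In particular, marginal coverage is at least $1-\alpha$. Moreover, with probability at least $1-1/N$, we have $\mathrm{sh}_{w_0}(x)\le Be(x)$ for all $x$.*

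Neither bound involves an error in estimating the weight. We next introduce the benchmark for length, writing $|\cdot|$ for Lebesgue measure.

**Definition 1.** The *sharp length* at $x$ is
$$
L^*(x)=\inf\Big\{\int\psi\,dy:\ 0\le\psi\le1,\ \int\psi(y) f_w(y\mid x)\,dy\ge1-\alpha\ \text{ for all }w\in\Theta\Big\}.
$$
When $f(Y\mid x)$ has no atoms given $X=x$, the HPD set is $C(x)=\{y:f(y\mid x)\ge t(x)\}$, where $t(x)>0$ is chosen to give conditional coverage $1-\alpha$.

**Assumption 2.** $\mathbb E\,e(X_{n+1})\to0$.

This assumption concerns respondents only. Suitably tuned histograms satisfy it for every conditional density (Györfi and Kohler, 2007).

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Algorithm 1 is conditionally valid. If $\mathcal Y$ is bounded, then $\mathbb E|\widehat C(X_{n+1})|\to\mathbb EL^*(X)$.*

*(b) Every conditionally valid method satisfies $\liminf_n\mathbb E|C_n(X_{n+1})|\ge\mathbb EL^*(X)$.*

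*(c) Suppose that $f(Y\mid x)$ has no atoms given $X=x$, for almost every $x$. Then the following are equivalent.*

- *(i) For every $w\in\Theta$, $\int_{C(X)}f_w(y\mid X)\,dy\ge1-\alpha$ almost surely.*
- *(ii) Algorithm 1 satisfies $\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\,\triangle\,C(X_{n+1})\}\to0$.*
- *(iii) Some conditionally valid method converges to the HPD set in the sense of (ii).*

*When they hold, there are sets $\Lambda_n$ with $\mathbb P(X\in\Lambda_n)\to1$ and*
$$
\sup_{x\in\Lambda_n}\big|\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\mid X_{n+1}=x\}-(1-\alpha)\big|\to0 .
$$

Identification implies (i). In that case the bound $B$ and the smoothness constants need not be known either.

**Corollary 1.** *Let $\mathcal W^1,\mathcal W^2,\dots$ be compact classes, each with its own bound, whose union contains $w_0$. Suppose that every $w$ in the union with $\rho_w(X)=0$ almost surely equals $w_0$ almost surely. Run Algorithm 1 with the first class that has a member passing (2.3), or with $\mathcal W^1$ if there is none. Under Assumption 2 and the no-atom condition, statement (ii) and the last display of Theorem 2 hold.*

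On a compact domain, the corollary covers the identified semiparametric model of Yi et al. (2026) with $g$ Hölder continuous of unknown order. Of their Assumptions 2–5, it retains only bounded weights, $L_1$ consistency of a density estimator and the absence of atoms.

We now measure the cost of giving up a parametric form. Let $\mathcal Y=[0,1]$, $J=1$ and $x=(u,z)$ with $u\in[0,1]^d$. Suppose that
$$
f(y\mid x)=f_0(u,y)K(z,y)/M(x),
$$
where $f_0$ is positive and Lipschitz and $M$ is the normalizing constant. The class $\mathcal W$ consists of all functions $w(u,y)$ with values in $[1,B]$ and seminorm $[w]\le V$, specified as follows.

**Model A** (Exponential family). Here $K(z,y)=e^{zy}$, as in a truncated normal regression with mean parameter $\mu(u)+z$ and unit variance. The instrument takes values in $\mathcal Z_m=\{1/m,\dots,1\}$, or in $\mathcal Z_\infty=[0,1]$. The density of $X$ relative to the uniform law on $[0,1]^d\times\mathcal Z_m$ lies between two positive constants. The seminorm $[w]$ is the Hölder seminorm of some order $s\in(0,1]$. Put
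$$
r_n=\min(m,\ \log n/\log\log n)^{-2}.
$$

**Model B** (Noisy copy of the response). Here $d=0$, the response has density $f_0$, and $Z$ equals $Y$ plus a sum of $\nu\ge2$ independent standard Laplace variables. Thus $K(z,y)=\kappa(z-y)$, where $\kappa$ has Fourier transform $(1+\omega^2)^{-\nu}$. The seminorm $[w]$ is total variation. Put $s=1$ and
$$
r_n=(\log n/n)^{2/(4\nu+3)}.
$$

**Assumption 3.** We have $1<\inf w_0\le\sup w_0<B$ and $[w_0]<V$. The point $x$ lies in the support of $X$, and $C(x)=[a,b]$ with $0<a<b<1$. For some $c_1$ and all $\zeta>0$, $|\{y:|f(y\mid x)-t(x)|\le\zeta\}|\le c_1\zeta$.

The algorithm uses neither $K$ nor $f_0$. Let $\ell=1/\lceil n^{1/(2s+d+2)}\rceil$. We take $\widehat f_1(\cdot\mid x)$ to be the histogram, with bin width $\ell$, of the training respondents with $\|X_i-x\|_\infty\le\ell$. If there are none, we use the uniform density. Put $\eta=s/(2s+d+2)$, and call a method *honest at $x$* if
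$$
\sup_{w\in\mathcal W}\mathbb E_{F_w}\mathrm{sh}_w(x)=O(n^{-\eta}).
$$

**Theorem 3.** *In Model A or B, under Assumption 3, the following hold for large $n$, with constants that do not depend on $n$ or $m$.*

*(a) Algorithm 1 is honest at $x$, and $\mathbb E|\widehat C(x)|-|C(x)|\lesssim r_n$.*

*(b) Every method that is honest at $x$ satisfies $\mathbb E|C_n(x)|-|C(x)|\gtrsim r_n$.*

*(c) In Model A with finite $m$, we have $L^*(x)-|C(x)|\asymp m^{-2}$. In contrast, every interval $I$ with $\int_If_w(y\mid x)\,dy\ge1-\alpha$ for all $w\in\Theta$ satisfies $|I|-|C(x)|\gtrsim m^{-(1+s)}$.*

The lower bound holds at each fixed law $F$, and it applies even to methods that know the distribution of the respondents. In Model A, the rate depends on neither the dimension $d$ nor the order $s$. An instrument with about $\log n/\log\log n$ levels is as good, in order, as a continuous one. Part (c) shows that a finite instrument cannot justify the HPD set without further restrictions on the propensity score. It also shows the gain from randomized endpoints when $s<1$.

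In Model B, the exponent equals that for quantile estimation in deconvolution with a Lipschitz density (Dattner et al., 2016), although coverage here is guaranteed even for weights with jumps. The logarithmic rate in Model A has a counterpart in empirical Bayes problems, where intervals built from estimated posterior quantiles have logarithmic coverage error (Xie, 2026). Here the shortfall is polynomially small, and the ill-posedness affects only the length.

## 4. Discussion

Valid and optimal prediction under nonignorable missingness does not require a consistent estimator of the propensity score. Whatever the data leave undetermined appears as additional length, and Theorems 2 and 3 show how much is unavoidable.

Some limitations remain. The finite-sample guarantee needs a class $\mathcal W$ that contains the true weight. The sets are randomized, and they equal $\mathcal Y$ with a probability that tends to zero. The exact rates are pointwise in $x$ and cover two regression families. Finally, (2.4) is a linear program with infinitely many constraints, and we have not studied its numerical performance.

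## Supplementary Materials

We write $\mathbb P_N$ for the empirical measure of one half of the sample, and omit the arguments of integrands when they are clear.

### S1. Proof of Theorem 1

**Lemma 1.** *(i) The weight $w_0$ passes (2.3) with probability at least $1-1/N$. (ii) For all $x$, $w\in\mathcal W$ and $0\le\psi\le1$, we have $|\int\psi\widehat f_w-\int\psi f_w|\le Be(x)$.*

*Proof.* Given the covariates, the variables $\delta_iw_0(X_i,Y_i)-1$ are independent, centered and lie in $[-1,B-1]$. Boxes cut out at most $N^{2p}$ nonempty subsets of the training sample. By Hoeffding's inequality, (2.3) fails with probability at most $2N^{2p}N^{-2p-2}\le1/N$.

For (ii), put $c=\int\psi f_w$. Then
$$
\int\psi\widehat f_w-c=\frac{\int(\psi-c)\,w\,(\widehat f_1-f_1)}{\int w\widehat f_1},
$$
and the denominator is at least one. ∎

Condition on a training set for which $w_0\in\widehat\Theta$, and fix a region $A$. For $i\in\mathcal D_c\cup\{n+1\}$, define
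$$
g_i(\lambda)=1_A(X_i)\,\delta_iw_0(X_i,Y_i)\big[\lambda\{1-\widehat\psi(X_i,Y_i)\}-\alpha+1/N\big].
$$
Each $g_i$ is continuous and nondecreasing, with $g_i(0)\le0$ and $g_i\le B$. Let $\lambda^\circ$ be the largest $\lambda\in[0,1]$ with $\sum_ig_i(\lambda)\le0$. By (2.5), $\widehat\lambda_A\le\lambda^\circ$. Since $\lambda^\circ$ is symmetric in the $N+1$ observations,
$$
\mathbb Eg_{n+1}(\widehat\lambda_A)\le\mathbb Eg_{n+1}(\lambda^\circ)=\frac1{N+1}\mathbb E\sum_ig_i(\lambda^\circ)\le0 .
$$

The value $\widehat\lambda_A$ is independent of observation $n+1$, and $\mathbb E(\delta w_0\mid X,Y)=1$. The display therefore says that
$$
\mathbb P\{X_{n+1}\in A,\ Y_{n+1}\notin\widehat C(X_{n+1})\mid\mathcal D_t\}\le(\alpha-1/N)\,\mathbb P(X\in A).
$$
By Lemma 1(i), the remaining training sets contribute at most $\mathbb P(X\in A)/N$. This proves the coverage claims. The shortfall bound follows from (2.4) and Lemma 1, because the inclusion function is at least $\widehat\psi$. ∎

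### S2. Proofs of Theorem 2 and Corollary 1

Define
$$
\gamma_N=\sup_{|G|\le1}\mathbb E\sup_{w\in\mathcal W}|(\mathbb P_N-\mathbb P)(G\delta w)|,
$$
where $G$ ranges over Borel functions of $(x,y)$.

**Lemma 2.** *For a compact class, (i) $\gamma_N\to0$, and (ii) $\Theta$ has a countable subset $\Theta_0$ such that, for every $x$, the set $\{f_w(\cdot\mid x):w\in\Theta_0\}$ is $L_1$-dense in $\{f_w(\cdot\mid x):w\in\Theta\}$.*

*Proof.* (i) We use the main theorem of van Handel (2013). It concerns a uniformly bounded class of measurable functions on a standard Borel space that has a countable pointwise dense subclass. If such a class is totally bounded in $L_1(\mu)$ for every probability measure $\mu$, then it has finite $L_1(\mu)$ bracketing numbers for every $\mu$.

By dominated convergence, $\mathcal W$ is compact in every $L_1(\mu)$. Hence, for $\zeta>0$, it is covered by finitely many, say $k$, brackets $[l,u]$ with values in $[1,B]$ and $\mathbb P(u-l)\le\zeta$. Within a bracket,
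$$
|(\mathbb P_N-\mathbb P)(G\delta w)|\le|(\mathbb P_N-\mathbb P)(G\delta l)|+|(\mathbb P_N-\mathbb P)(u-l)|+2\zeta .
$$
Thus $\gamma_N\le2kB/\sqrt N+2\zeta$, which proves (i).

(ii) Let $\mathcal X_0$ be countable and dense in $\mathcal X$, and let $\mu$ be a probability measure equivalent to Lebesgue measure on $\mathcal Y$. Choose a countable $\Theta_0\subset\Theta$ whose image is dense in that of $\Theta$ in the separable metrizable space $L_1(\mu)^{\mathcal X_0}$.

Given $w\in\Theta$, take $w_j\in\Theta_0$ converging to $w$ in this space. Pass to a subsequence converging pointwise to some $w'\in\mathcal W$. Outside one null set of $y$, we have $w'(x,y)=w(x,y)$ for all $x\in\mathcal X_0$, and hence for all $x$ by continuity. Dominated convergence gives $f_{w_j}(\cdot\mid x)\to f_w(\cdot\mid x)$ in $L_1$. ∎

In particular, $\Theta$ may be replaced by $\Theta_0$ in Definition 1. Together with the approximation in Remark 1, this shows that $L^*$ is measurable.

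**Lemma 3.** *For each region $A$,*
$$
\mathbb P(X\in A)\,\mathbb E(1-\widehat\lambda_A)\le\frac B\alpha\big\{B^2\,\mathbb Ee(X_{n+1})+2B/N+2\gamma_N\big\}.
$$

*Proof.* Condition on $\mathcal D_t$, and put $\bar e=\mathbb E\{e(X_{n+1})\mid\mathcal D_t\}$. For $w\in\widehat\Theta$, Lemma 1(ii) gives $\int(1-\widehat\psi)f_w\le\alpha+Be(x)$. The sum in (2.5), divided by $N$, therefore has mean
$$
\mathbb E\Big[1_A(1+\rho_w)\Big\{\lambda\int(1-\widehat\psi)f_w-\alpha+\frac1N\Big\}\Big]
\le-\frac{(1-\lambda)\alpha\,\mathbb P(X\in A)}B+B^2\bar e+\frac BN .
$$
Uniformly in $w$ and $\lambda$, it deviates from its mean by at most a variable $T$ with $\mathbb ET\le2\gamma_N$. So (2.5) holds as soon as
$$
(1-\lambda)\alpha\,\mathbb P(X\in A)/B\ge B^2\bar e+2B/N+T.
$$
This bounds $1-\widehat\lambda_A$. If no $\lambda\in[0,1]$ satisfies the inequality, the same bound holds trivially. Taking expectations completes the proof. ∎

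**Lemma 4.** *Under Assumptions 1 and 2, $\int\widehat\psi(X_{n+1},y)\,dy\le L^*(X_{n+1})+o_P(1)$.*

*Proof.* Enumerate the rational boxes as $R_1,R_2,\dots$, and put
$$
v(w)=\sum_j2^{-j}\,|\mathbb E\{1_{R_j}(X)\rho_w(X)\}|.
$$
Then $v$ is continuous along pointwise convergent sequences and vanishes exactly on $\Theta$. Every $w$ that passes (2.3) satisfies $v(w)\le T_N$, for a random variable $T_N$ with
$$
\mathbb ET_N\le B\sqrt{(p+1)\log N/N}+\gamma_N+N^{-1/2}\to0. \tag{S.1}
$$

Fix $x$ and $\zeta>0$. As in Remark 1, there are $\psi$ and $\zeta'>0$ such that $\int\psi\le L^*(x)+\zeta$ and $\int\psi f_w\ge1-\alpha+2\zeta'$ on $\Theta$.

For some $\epsilon>0$, we then have $\int\psi f_w\ge1-\alpha+\zeta'$ whenever $v(w)\le\epsilon$. Otherwise, a sequence of violators with $v\to0$ would have a pointwise limit point in $\Theta$ with coverage at most $1-\alpha+\zeta'$.

Consequently, $\psi$ is feasible in (2.4) if $w_0$ passes (2.3), $T_N\le\epsilon$ and $Be(x)\le\zeta'$. On this event $\int\widehat\psi\le L^*(x)+\zeta+1/N$. By Assumption 2, every subsequence has a further subsequence along which $\mathbb Ee(x)\to0$ for almost every $x$. Along it, the event has probability tending to one for almost every $x$. Dominated convergence finishes the proof. ∎

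*Proof of part (b).* Let $\bar\psi_n=\mathbb E\psi_n$. Take a subsequence along which the expected length tends to its lower limit and $\bar\psi_n$ converges weak-$*$ to some $\bar\psi$ in $L_\infty(\mathbb P_X\otimes\mathrm{Leb})$. For $w\in\Theta$ and any Borel set $A$, conditional validity gives
$$
\mathbb E\Big\{1_A(X)\int\bar\psi f_w\Big\}\ge(1-\alpha)\,\mathbb P(X\in A).
$$
Thus, for almost every $x$, we have $\int\bar\psi f_w\ge1-\alpha$ for all $w\in\Theta_0$, and so $\int\bar\psi(x,y)\,dy\ge L^*(x)$. For every bounded interval $I$, weak-$*$ convergence gives $\mathbb E\int_I\bar\psi\le\liminf\mathbb E|C_n(X_{n+1})|$. Let $I$ increase to $\mathcal Y$. ∎

*Proof of part (a).* Assumptions 1 and 2 hold under each $F_w$ with $w\in\Theta$. Theorem 1 then gives $\mathbb E\,\mathrm{sh}_w(X_{n+1})\le B\,\mathbb Ee(X_{n+1})+1/N\to0$.

Given the data, the expected length at $x\in A$ is at most $\int\widehat\psi+|\mathcal Y|(1-\widehat\lambda_A)$. For bounded $\mathcal Y$, Lemmas 2–4 give $\limsup\mathbb E|\widehat C(X_{n+1})|\le\mathbb EL^*(X)$. Part (b) gives the reverse inequality. ∎

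*Proof of part (c).* Write $C=C(x)$ and $t=t(x)$. For any $0\le\psi\le1$, the product $(\psi-1_C)(t-f)$ is nonnegative, so
$$
\int|\psi-1_C|\,|f-t|=t\Big(\int\psi-|C|\Big)+\Big(1-\alpha-\int\psi f\Big). \tag{S.2}
$$

Assume (i). By Lemma 2(ii), $L^*(X)\le|C(X)|$ almost surely. By Lemmas 1 and 4, the left side of (S.2) is $o_P(1)$ for $\psi=\widehat\psi$ and $x=X_{n+1}$. For $\zeta>0$,
$$
\int|\widehat\psi-1_C|f\le\int f\,1\{|f-t|\le\zeta t\}+(1+1/\zeta)\int|\widehat\psi-1_C|\,|f-t| .
$$
By the no-atom condition, the mean of the first term on the right tends to zero with $\zeta$. The left side is at most one, so its mean tends to zero. Lemma 3 now gives (ii).

By part (a), (ii) implies (iii). Assume (iii). Since $f_w\le B^2f$, the coverage of that method under $f_w$ converges in mean to $\int_{C(X)}f_w$. Conditional validity then gives (i).

Finally, let $p_n$ be the probability in (ii). Let $\Lambda_n$ be the set of $x$ at which the corresponding conditional probability is at most $\sqrt{p_n}$. Markov's inequality gives the last claim. ∎

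*Proof of Corollary 1.* Let $k_0$ be the first index whose class contains a solution of $\rho_w(X)=0$. That solution is a version of $w_0$, so Theorem 2(c) applies to $\mathcal W^{k_0}$ and (i) holds. For $k<k_0$, compactness gives $\inf_{\mathcal W^k}v>0$. By (S.1), with probability tending to one no member of these classes passes (2.3). By Lemma 1(i), the algorithm therefore uses $\mathcal W^{k_0}$ with probability tending to one. ∎

### S3. Proof of Theorem 3

Fix $x=(u,z)$, and write $C=[a,b]$ and $t=t(x)$. In both models $n^{-\eta}/r_n\lesssim n^{-c}$ for some $c>0$. In Model B this follows from $2/(4\nu+3)\le2/11<1/4$.

**Step 1: the density estimator.** The map $x'\mapsto f_1(\cdot\mid x')$ is Hölder of order $s$ into $L_1$. Each $f_1(\cdot\mid x')$ has uniformly bounded Hölder seminorm in Model A, and uniformly bounded variation in Model B. For Model B, both facts use $|\kappa'|\le\kappa$, which $\kappa$ inherits from the Laplace density. The $L_1$ bias of the histogram is therefore $O(\ell^s)$.

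Given $k\ge1$ respondents in the window, the expected stochastic error is at most $(\ell k)^{-1/2}$. Let $\pi(x')$ be the probability that a subject responds and falls in the window at $x'$. Since $e\le2$ and $\mathbb E(k+1)^{-1}\le\{N\pi(x')\}^{-1}$,
$$
\mathbb Ee(x')\lesssim\ell^s+\{N\ell\,\pi(x')\}^{-1/2}.
$$

Under every $F_w$, respondents have the same distribution and the response rate is at least $1/B$. Hence $\pi(x')\gtrsim\ell^{d+1}$ on the support in Model A, and $\pi(z')\gtrsim\ell M(z')$ in Model B. In Model B, $M$ is the density of $Z$ and $\int\sqrt M<\infty$. It follows that
$$
\sup_w\mathbb E_{F_w}e(x)\lesssim n^{-\eta},\qquad\mathbb Ee(X_{n+1})\lesssim n^{-\eta}. \tag{S.3}
$$
Theorem 1, applied under each $F_w$, shows that Algorithm 1 is honest at $x$.

**Step 2: the power of the screen.** Put $\epsilon=(\log n/n)^{1/2}$. We claim that, for some $c_2\in(0,1)$ and with probability $1-O(1/n)$, every $w\in\widehat\Theta$ satisfies
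$$
\begin{aligned}
&\text{Model A:}&&|\rho_w(x')|\lesssim n^{-c_2}\quad\text{on the support of }X,\\
&\text{Model B:}&&\Big|\int_IM\rho_w\Big|\lesssim\epsilon\,|I|^{1/2}\quad\text{for all intervals }I.
\end{aligned}\tag{S.4}
$$
By Lemma 1(i), we may assume that all members of $\widehat\Theta$ pass (2.3).

In Model A, the class has a sup-norm $\zeta$-net of log-cardinality $O(\zeta^{-(d+1)/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take $\zeta=n^{-s/(2s+d+1)}$, and partition $[0,1]^{d+1}$ into cubes of side $\sigma\asymp\zeta^{1/(s+d+1)}$. Hoeffding's inequality, a union bound and (2.3) give $|\mathbb E(1_R\rho_w)|\lesssim\zeta$ for all these cubes $R$ and all $w\in\widehat\Theta$, with the stated probability.

A cube that meets the support has probability $\gtrsim\sigma^{d+1}$, and the functions $\rho_w$ are uniformly Hölder of order $s$. Thus $|\rho_w|\lesssim\sigma^s+\zeta\sigma^{-d-1}\lesssim\sigma^s$, which proves the claim. The same net gives $\gamma_N\lesssim\zeta$.

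In Model B, we use the relative deviation inequality for a Vapnik–Chervonenkis class of sets $S$ (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-1/n$, it gives $|\mathbb P_NS-\mathbb PS|\lesssim\epsilon(\mathbb PS)^{1/2}+\epsilon^2$ for all $S$ simultaneously. Apply it to the sets $\{Z\in I\}$ and $\{Z\in I,\delta=1,Y\in I'\}$, where $I$ and $I'$ are intervals.

Write $w=w(0)+w_+-w_-$, with $w_\pm$ nondecreasing and valued in $[0,V]$. Then $w_\pm=\int_0^V1\{w_\pm>v\}\,dv$ is a mixture of indicators of intervals. Combining this with (2.3) and $\mathbb P(Z\in I)\lesssim|I|$ gives $|\int_IM\rho_w|\lesssim\epsilon|I|^{1/2}+\epsilon^2$. For $|I|\le\epsilon^2$, use instead the trivial bound $O(|I|)$. This proves the claim. The same representation and symmetrization give $\gamma_N\lesssim\epsilon$.

**Step 3: a smoothed interval.** Let $\varphi(y)\propto\{\sin(y/4)/y\}^4$ be the Jackson kernel, normalized to be a density, and let $\Psi$ be its distribution function. Its Fourier transform vanishes outside $[-1,1]$, and it and all its derivatives are $O\{(1+|y|)^{-4}\}$. For $k\ge1$, put
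$$
\psi(y)=\Psi\{k(y-a)\}-\Psi\{k(y-b)\}.
$$
Then $0\le\psi\le1$, $\int_{\mathbb R}\psi=b-a$ and
$$
|\psi-1_C|\lesssim(1+k|y-a|)^{-3}+(1+k|y-b|)^{-3}.
$$

Extend $f(\cdot\mid x)$ to a bounded Lipschitz function on $\mathbb R$. It equals $t$ at $a$ and $b$, so
$$
\int_{\mathbb R}(\psi-1_C)f=\int_{\mathbb R}(\psi-1_C)(f-t)=O(k^{-2}).
$$
The integral of $\psi$ outside $[0,1]$ is $O(k^{-3})$. Hence $c_\psi:=\int_0^1\psi f\ge1-\alpha-O(k^{-2})$.

For $w\in\mathcal W$, define the bounded function $D(y)=f_0(u,y)\{w(u,y)/w_0(u,y)-1\}$, extended by zero outside $[0,1]$. Then $\int DK(z',\cdot)=M(u,z')\rho_w(u,z')$, and
$$
\int\psi f_w-c_\psi=\frac{\int(\psi-c_\psi)DK(z,\cdot)}{M(x)\{1+\rho_w(x)\}} .
$$
Steps 4 and 5 show that, for some $k\asymp r_n^{-1/2}$, (S.4) implies
$$
\Big|\int\psi DK(z,\cdot)\Big|+\Big|\int DK(z,\cdot)\Big|\lesssim k^{-2}. \tag{S.5}
$$

Given (S.5), Lemma 1(ii) yields $\int\psi\widehat f_w\ge1-\alpha-\beta$ on $\widehat\Theta$, where $\beta=O(r_n)+Be(x)$. The function $1-(1-\psi)\alpha/(\alpha+\beta)$ is then feasible in (2.4), and its integral over $[0,1]$ is at most $|C|+\beta/\alpha$. By Lemma 3 and (S.3),
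$$
\mathbb E|\widehat C(x)|-|C|\lesssim r_n+n^{-\eta}+\gamma_N+1/n\lesssim r_n,
$$
which proves part (a).

**Step 4: proof of (S.5) in Model A.** Let $q=\min\{m,\lfloor c_2\log n/(4\log\log n)\rfloor\}$. If $q<12$, then $r_n\gtrsim1$ and (S.5) is trivial with $k=1$. Otherwise take $k=q/12$, and choose $z_1,\dots,z_q\in\mathcal Z_m$ at mutual distances of at least $1/(2q)$.

The entire function $\Phi(\zeta)=\int D(y)e^{\zeta y}dy$ satisfies $|\Phi(z_j)|\lesssim n^{-c_2}$ by (S.4). All its derivatives are bounded by $e\|D\|_\infty$ on the strip $0\le\operatorname{Re}\zeta\le1$.

Let $\zeta=z+i\omega$ with $|\omega|\le k$, so that $|\zeta-z_j|\le k+1\le q/6$. Interpolate $\Phi$ at the $z_j$ by a polynomial of degree $q-1$. By the Lagrange formula, its value at $\zeta$ is $O(n^{-c_2}q^{2q})=O(n^{-c_2/2})$. By the Hermite–Genocchi formula for divided differences, the remainder is $O\{(q/6)^q/q!\}=O(2^{-q})$. Thus
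$$
\sup_{|\omega|\le k}|\Phi(z+i\omega)|\lesssim2^{-q}+n^{-c_2/2}.
$$
The Fourier transform of $\psi$ is bounded by one and supported in $[-k,k]$. By Fourier inversion, the left side of (S.5) is $O\{k(2^{-q}+n^{-c_2/2})\}=O(k^{-2})$.

**Step 5: proof of (S.5) in Model B.** Take $k=r_n^{-1/2}$, so that $\epsilon=k^{-(4\nu+3)/2}$. The function $H=\kappa*D=M\rho_w$ is uniformly Lipschitz. Averaging it over an interval of length $\epsilon^{2/3}$ and using (S.4) gives $|H(z)|\lesssim\epsilon^{2/3}\le k^{-2}$. This bounds the second term of (S.5).

For the first term it suffices to treat $g(y)=\Psi\{k(y-b)\}\kappa(z-y)$, since the endpoint $a$ is handled in the same way. The distribution $(1-\partial^2)^\nu\kappa$ is the unit mass at zero. By the Leibniz rule, $(1-\partial^2)^\nu g$ is a point mass of size at most one at $z$, plus the function
$$
v(y)=\sum_{j=1}^{2\nu}k^j\varphi^{(j-1)}\{k(y-b)\}\,\kappa_j(y).
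$$
Here $\kappa_j$ is a fixed linear combination of the derivatives of $\kappa(z-\cdot)$ of order at most $2\nu-j$. Each $\kappa_j$ is bounded and has a bounded derivative off $z$, and only $\kappa_1$ can jump at $z$. Therefore
$$
\int|y-b|^{1/2}\,|dv(y)|\lesssim k^{2\nu-1/2}.
$$

Since $g=\kappa*(1-\partial^2)^\nu g$ and $\kappa$ is even, integration by parts and (S.4) give
$$
\Big|\int gD\Big|\le|H(z)|+\Big|\int\Big(\int_b^yH\Big)\,dv(y)\Big|\lesssim k^{-2}+\epsilon k^{2\nu-1/2}=2k^{-2}.
$$

**Step 6: a perturbation at one endpoint.** For a small constant $\theta>0$ and some $h\asymp r_n^{1/2}$, we construct a new function $D(y)$ and put $w=w_0(1+D/f_0)$. The function $D$ will be $O(\theta)$-Lipschitz with $\|D\|_\infty\lesssim\theta h$, so Assumption 3 gives $w\in\mathcal W$ for small $\theta$. It will also satisfy
$$
\|f_w-f\|_\infty\lesssim\theta h,\qquad
\int_C(f-f_w)\gtrsim\theta h^2,\qquad
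n\,\mathbb E\rho_w(X)^2\lesssim\theta^2\log n, \tag{S.6}
$$
where the densities are taken at $x$ and the constants do not depend on $\theta$. We use the identity
$$
f_w-f=\frac{DK(z,\cdot)/M(x)-\rho_w(x)f}{1+\rho_w(x)}.
$$

*Model A.* Put $q=\min(m,\lceil\log n/\log\log n\rceil)$, $h_0=\min(b-a,1-b)/8$ and $h=h_0/q$. If $q=m$, let $z_1,\dots,z_q$ list $\mathcal Z_m$. Otherwise let them all equal $z$. Define coefficients $b_j$ by
$$
\prod_{i=1}^q(1-e^{-z_ih}\tau)=\sum_{j=0}^qb_j\tau^j,
$$
and let $b_*=\max_j|b_j|\ge1$. With $G(y)=\min(y,h-y)_+$, put
$$
D_0(y)=b_*^{-1}\sum_jb_jG(y-jh).
$$
This function is 1-Lipschitz, bounded by $h/2$ and supported in $[0,2h_0]$. Moreover,
$$
\int D_0(y)e^{z'y}dy=b_*^{-1}\prod_{i=1}^q\{1-e^{(z'-z_i)h}\}\int G(y)e^{z'y}dy .
$$
The right side vanishes at $z'=z$, and on all of $\mathcal Z_m$ if $q=m$. If $q<m$, it is $O\{(2h)^q\}=O(q^{-q})=O(n^{-1/2})$ for $z'\in[0,1]$.

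On a cell $[jh,(j+1)h]$ with $|b_j|=b_*$, the integral of $D_0e^{zy}$ has absolute value at least $h^2/4$. Hence one endpoint $y_*$ of that cell satisfies $|\int_0^{y_*}D_0e^{zy}dy|\ge h^2/8$. Set $D(y)=\pm\theta D_0(y-b+y_*)$, with the sign chosen to make $\int_a^bDe^{zy}dy$ negative. Its support lies in $(a,1)$, we have $\rho_w(x)=0$, and (S.6) follows.

*Model B.* Put $h=r_n^{1/2}$. Choose a smooth $g$ supported in $(-1,1)$ with $(-1)^\nu g^{(2\nu-1)}(0)=-1$. Define
$$
G(y)=h^{2\nu+1}g\{(y-b)/h\},\qquad D=\theta(1-\partial^2)^\nu G .
$$
Then $\int_a^bD\,\kappa(z-\cdot)=-\theta\kappa(z-b)h^2+O(\theta h^3)$. Also $\rho_w=\theta G/M$, so $|\rho_w|\lesssim\theta h^{2\nu+1}$ and $\mathbb E\rho_w^2\lesssim\theta^2h^{4\nu+3}=\theta^2\log n/n$. Thus (S.6) holds for large $n$.

**Step 7: proof of part (b).** For any $0\le\psi\le1$, (S.2) gives
$$
t\Big(\int\psi-|C|\Big)+\Big(1-\alpha-\int\psi f_w\Big)
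\ge\int_C(f-f_w)-\int\big(|f_w-f|-|f-t|\big)_+ .
$$
By (S.6) and Assumption 3, the last integral is $O(\theta^2h^2)$. For each sufficiently small $\theta$, there is therefore $c_3>0$ such that
$$
t\Big(\int\psi-|C|\Big)+\Big(1-\alpha-\int\psi f_w\Big)\ge2c_3r_n . \tag{S.7}
$$

Consider an honest method, and let $E$ be the event $t\{\int\psi_n(x,\cdot)-|C|\}<c_3r_n$. On $E$ we have $\mathrm{sh}_w(x)\ge c_3r_n$. Markov's inequality gives $\mathbb P_{F_w}(E)\lesssim n^{-\eta}/r_n\lesssim n^{-c}$.

We now change measure, as in Brown and Low (1996). For one observation $(X,\delta Y,\delta)$, the likelihood ratio of $F_w$ to $F$ is
$$
\frac{1+(1-\delta)\rho_w(X)/\mathbb P(\delta=0\mid X)}{1+\mathbb E\rho_w(X)} .
$$
By Assumption 3, $\mathbb P(\delta=0\mid X)$ is bounded away from zero. Since $|\rho_w|\lesssim\theta$, the ratio lies in $[1/2,2]$ for small $\theta$. Its reciprocal then has second moment $1+O(\mathbb E\rho_w^2)$ under $F_w$. By the Cauchy–Schwarz inequality and (S.6),
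$$
\mathbb P_F(E)^2\le\mathbb P_{F_w}(E)\,n^{O(\theta^2)}\to0
$$
once $\theta$ is small enough.

On $E$, (S.2) still gives $t(\int\psi_n-|C|)\ge-\mathrm{sh}_{w_0}(x)$. Therefore
$$
t\{\mathbb E|C_n(x)|-|C|\}\ge c_3r_n\{1-o(1)\}-O(n^{-\eta})\gtrsim r_n .
$$

**Step 8: proof of part (c).** For $w\in\Theta$, continuity gives $\rho_w=0$ on the support of $X$. Run Steps 3 and 4 with $q=m$ and the true densities. The interpolating polynomial is now zero, and we obtain $L^*(x)-|C|\lesssim m^{-2}$. Step 6 with $q=m$ gives a weight in $\Theta$, and (S.7), with $m^{-2}$ in place of $r_n$, gives the reverse inequality.

Now let $I=[a',b']$ have coverage at least $1-\alpha$ under every $w\in\Theta$. If $|a'-a|>h_0$ or $|b'-b|>h_0$, then $|I\triangle C|\ge h_0$. In that case (S.2) and Assumption 3 bound $|I|-|C|$ below by a positive constant.

Otherwise, repeat Step 6 with $q=m$, place the perturbation at $b'$ instead of $b$, and multiply it by $h^{s-1}$. Its support lies in $(a',1)$. Its supremum and its Hölder seminorm of order $s$ are $O(\theta)$, so the resulting weight is in $\Theta$. We obtain $\int_I(f-f_w)\gtrsim\theta h^{1+s}$, and hence $\int_If-(1-\alpha)\gtrsim m^{-(1+s)}$. By (S.2), $|I|-|C|\gtrsim m^{-(1+s)}$. ∎
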